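# LEARNING ARBITRARY HIDDEN MARKOV MODELS FROM QUANTUM SAMPLES

Claude

*Autonomous unpublished manuscript*

We study the problem of learning a hidden Markov model from copies of its quantum sample, the state whose amplitudes are the square roots of the output probabilities. We show that every model of length $n$ with polynomially many states can be learned in time $2^{n^{o(1)}}$. Nothing is assumed about ranks, mixing or the probabilities of the hidden states, and only samples of the full length are used. The same bound from classical samples would solve parity with noise in time $2^{n^{o(1)}}$. The algorithm tolerates additive contamination, and it extends to phylogenies on a known tree and to latent graphical models of small treewidth.

**1. Introduction.** A hidden Markov model (HMM) generates a string by running a Markov chain and emitting a random symbol at each step. The learner sees only the strings and must approximate their distribution. Polynomially many strings contain enough information for this task. The difficulty is computational.

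Three kinds of access to the model are relevant here.

- *Classical samples.* Polynomial-time algorithms exist when the transition and emission matrices are well conditioned [13, 20]. General models encode parity with noise [16, 20], for which the best known running time is $2^{O(n/\log n)}$ [3].
- *Conditional queries.* If the learner may choose a prefix and request continuations of it, then every HMM can be learned in polynomial time. This was proved by Liu and Moitra [19], following [15].
- *Quantum samples.* Here the learner receives copies of one fixed state, $\sum_z\sqrt{P(z)}\,|z\rangle$ [1, 4], and makes no queries. Parity with noise is easy in this model [8].

Sweke, Seifert, Hangleiter and Eisert [21] left open the general question of how much quantum samples help in learning distributions. HMMs are a natural test case, since their standard hard instance disappears. But the quantum algorithm for parity is specific to that problem, and it says nothing about whether other HMMs remain exponentially hard. For models with $n$ or more states, we know of no earlier algorithm with running time $2^{o(n)}$ from either classical or quantum samples.

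We show that time $2^{n^{o(1)}}$ suffices for all HMMs with polynomially many states. The bound is not polynomial. We obtain polynomial time only for distributions that are well spread out, and the general case of that stronger statement remains open.

The obstacle is that $P$ has low rank across every cut, while the state we receive is its entrywise square root. We use integer powers of $P$, divided by powers of a measure already learned, as tests against the state. These tests inherit the decomposition of the model, so correlations with them can be found recursively. When no correlation is left, we obtain a high moment bound on the ratio of $P$ to the learned measure. This bound controls the tests needed for longer intervals.

Several ingredients are borrowed. Projecting onto a small subspace for each block, and telescoping the errors, is standard for tensor networks [2, 7, 11]. Our loops use the energy argument of weak regularity [9, 22], with weights that depend on the current hypothesis as in multicalibration [12]. The last step uses monotonicity of the square root in the manner of [14]. Combining a quantum weak learner with boosting goes back to [4].

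Section 2 describes the algorithm and Section 3 analyzes it.

1.1. *Definitions and results.* Let $\Sigma$ be a finite alphabet and let $n\ge2$.

DEFINITION 1. An *HMM with $r$ states* consists of hidden variables $H_0,\dots,H_n\in[r]$ and outputs $Z_1,\dots,Z_n\in\Sigma$ with joint law
$$\pi(h_0)\prod_{t=1}^n T_t(z_t,h_t\mid h_{t-1}).$$
The initial law $\pi$ and the kernels $T_t$ are arbitrary. The *quantum sample* of a distribution $P$ on $\Sigma^n$ is the unit vector $\psi=\sqrt P$.

Products, quotients and powers of vectors are taken entrywise. We write $\|\cdot\|$ for the Euclidean norm and the operator norm.

We say that an algorithm *learns $P$ to error $\varepsilon$ in time $T$* if, from copies of $\psi$, it produces in time $T$:

I. a classical circuit computing a function $u\ge0$ with $\|u-\sqrt P\|\le\varepsilon$;

II. a classical sampler for $\hat P=u^2/\|u\|^2$ with expected running time at most $T$.

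The total variation distance between $P$ and $\hat P$ is then at most $\|\psi-u/\|u\|\|\le2\varepsilon$. Throughout, $\varepsilon,\delta\in(0,1/2)$.

THEOREM 1. *There is a quantum algorithm that, with probability at least $1-\delta$, learns the output law of any HMM with $r$ states to error $\varepsilon$ in time*
$$\big(nr|\Sigma|/\varepsilon\big)^{2^{O(\sqrt{\log n})}}\log(1/\delta).\tag{1}$$

This is $2^{n^{o(1)}}$ whenever $r$, $|\Sigma|$, $1/\varepsilon$ and $1/\delta$ are at most $2^{n^{o(1)}}$. Mixtures of $r$ product distributions are a special case. The proof uses only that $P$ dominates a multiple of an HMM, and so it gives more.

THEOREM 2. *Suppose that $P\ge(1-\xi)P_0$ pointwise, where $P_0$ is the output law of an HMM with $r$ states and $\xi\in[0,1/2]$ is unknown. With probability at least $1-\delta$, the same algorithm learns $P$ to error $3\sqrt\xi+\varepsilon$ in time* (1).

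COROLLARY 1. *Consider a graphical model with nonnegative clique potentials on $n$ variables, each taking at most $r$ values. Suppose that a tree decomposition of its graph of width $w\ge1$ is given. With probability at least $1-\delta$, the marginal law of any given set of observed variables can be learned from its quantum samples to error $\varepsilon$ in time $(nr^w/\varepsilon)^{2^{O(\sqrt{\log n})}}\log(1/\delta)$.*

This covers phylogenies on a known tree with arbitrary mutation matrices. For a known planar graph, where $w=O(\sqrt n)$ [18], it gives time $2^{n^{1/2+o(1)}}$.

Our last result does not need a nonnegative realization of $P$.

THEOREM 3. *Suppose that the matrix $(P(xy))_{x\in\Sigma^t,\,y\in\Sigma^{n-t}}$ has rank at most $r$ for every $t$, and that $|\Sigma|^n\sum_zP(z)^2\le W$. With probability at least $1-\delta$, $P$ can be learned to error $\varepsilon$ in time $\mathrm{poly}(n,r,|\Sigma|,W,1/\varepsilon,\log(1/\delta))$.*

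Corollary 1 and Theorem 3 are proved in the Appendix.

1.2. *Comparison with state tomography.* The closest earlier algorithms learn matrix product states and tree tensor networks [2, 5, 6, 7]. They approximate $\psi$ when $\psi$ itself is close to a state of small bond dimension.

For an HMM, the conditional laws of the future given the past are mixtures of $r$ fixed laws. Rounding the mixture weights shows that $\psi$ is within $\varepsilon$ of a matrix product state of bond dimension $(n/\varepsilon)^{O(r)}$. This route is faster than (1) for very small $r$, but it gives nothing once $r\ge n$. We know of no subexponential bound on the bond dimension in that range, and our proof does not use one.

1.3. *Hardness of learning from classical samples.* We recall the encoding of [16, 20]. Let $x$ be uniform on $\{0,1\}^{n-1}$. Append the parity of an unknown subset of its bits, flipped with probability $1/10$. The hidden state stores the running parity, so this is an HMM with two states in the sense of Definition 1.

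Given $u$ as in I, predict the parity of $x$ by the label $b$ that maximizes $u(x,b)$. Each mistake contributes at least $2^{1-n}(\sqrt{0.9}-\sqrt{0.1})^2/2=2^{1-n}/5$ to $\|u-\sqrt P\|^2$. Hence the predictor errs on at most a $5\varepsilon^2$ fraction of inputs. Theorem 1 therefore fails for classical samples, unless parity with noise can be learned by a quantum computer from classical examples in time $2^{n^{o(1)}}$.

## 2. Overview of the algorithm.

We work under the hypothesis of Theorem 2. Probabilities written $\mathbb P$ refer to the HMM that generates $P_0$. Set
$$d=\lceil\sqrt{\log_2n}\,\rceil,\quad B=2^d,\quad \theta=(\varepsilon/7)^2,\quad \eta=\frac{\theta}{ndr^2},\quad C=\frac{96|\Sigma|}{\eta},\quad W=C^B .$$

2.1. *Reference measures and tests.* Since $n\le B^d$, we can build a tree of intervals, called *blocks*, as follows. The root is $\{1,\dots,n\}$. Each block of depth less than $d$ is partitioned into at most $B$ children. The blocks of depth $d$, the *leaves*, are single positions. A block may have only one child.

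The *label* of a nonroot block $I=\{a+1,\dots,b\}$ is the pair $(H_a,H_b)$. A value of the label is *common* if it has probability at least $\eta$. For a common value $s$ and $z\in\Sigma^I$, let
$$Q_{I,s}(z)=\mathbb P[Z_I=z\text{ and all blocks below }I\text{ have common labels}\mid I\text{ has label }s].$$
At the root, let
$$Q(z)=(1-\xi)\,\mathbb P[Z=z\text{ and all nonroot blocks have common labels}].$$
These measures appear only in the analysis.

For each nonroot block $I$, the algorithm constructs a strictly positive *reference measure* $\mu_I$ on $\Sigma^I$ of total mass at most 1. At a leaf, $\mu_I$ is uniform. If $I$ is not a leaf, we write $\nu_I=\bigotimes_J\mu_J$, where $J$ ranges over the children of $I$. For such blocks, $\mu_I$ will have the form
$$\mu_I=w_I\nu_I/3,\qquad 1\le w_I\le W.\tag{2}$$

DEFINITION 2. A block $I$ of depth $j\ge1$ is *covered* if, for $p=2^j-1/2$ and every common $s$,
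$$\sum_zQ_{I,s}(z)\Big(\frac{Q_{I,s}(z)}{\mu_I(z)}\Big)^p\le C^p.\tag{3}$$
A block is *ready* if every block strictly below it is covered.

By Hölder's inequality, (3) then holds for all smaller $p>0$. Leaves are covered because $C\ge|\Sigma|$.

DEFINITION 3. Let $k\ge1$ be an integer. A *test of order $k$* on a nonroot block $J$ is a vector
$$Q_{J,s_1}\cdots Q_{J,s_k}\,\mu_J^{1/2-k},$$
where $s_1,\dots,s_k$ are common. A *product test of order $k$* on a nonleaf block is a tensor product of tests of order $k$, one on each child.

If we simply took $\mu_I=\nu_I$, the constant in (3) could grow from $C$ to $C^B$ at each level. Instead, we use tests of order $k$ to restore the constant $C$ for the exponent $p=k-1/2$. These tests have bounded norm if the children satisfy (3) with $p=2k-1$. Thus each level resets the constant and halves the exponent. The choice of $d$ balances the largest exponent, about $2^d$, against the number $B$ of children.

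2.2. *Subroutines.* Let $v$ be a real vector indexed by $\Sigma^n$, and let $f$ be a vector on a block $I$. Write
$$v[f](z')=\sum_{z\in\Sigma^I}f(z)\,v(z,z'),$$
where $z'$ ranges over the configurations outside $I$. At the root, $v[f]=\langle v,f\rangle$. An operator on a block acts as the identity on the other positions. For vectors $f,g$ on disjoint sets of positions,
$$\|v[f\otimes g]\|\le\|v[f]\|\,\|g\|.\tag{4}$$
If $V$ is a matrix whose columns $V_i$ are vectors on $I$, let $\Gamma(v,V)$ be the Gram matrix of the vectors $v[V_i]$.

Each loop below maintains a list of vectors of norm at most 1, together with a *threshold* $\tau\in(0,1)$. If the vectors are the columns of $F$, put $V_*=F(\mathrm{Id}+F^TF)^{-1/2}$. A *frame* of the list is a matrix $V=FG$ satisfying
$$\|G\|\le1,\qquad\|V\|\le1,\qquad\|V-V_*\|\le\tau/4.$$
Its *residual* is the symmetric contraction $R=\mathrm{Id}-VV^T$. To compute a frame, we estimate $F^TF$, approximate $V_*$ within $\tau/8$, and divide by $1+\tau/8$. The empty list has $R=\mathrm{Id}$.

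The first two subroutines call each other. SEARCH looks for a vector correlated with $v$. SPAN finds a frame that accounts for the correlation of $v$ with every test.

---

**Algorithm** SEARCH$(I,k,v,\gamma)$, for a nonleaf block $I$

- For each child $J$, set $V_J:=\mathrm{SPAN}(J,k,v,\gamma/(2BW^k))$. Set $V:=\bigotimes_JV_J$.
- Estimate $\Gamma(v,V)$ by a symmetric matrix, within $\gamma^2/(32W^{2k})$ in operator norm.
- If the largest eigenvalue of the estimate is at least $\gamma^2/(8W^{2k})$, return $Vc$ for a corresponding unit eigenvector $c$. Otherwise, or if $V$ has no columns, return NONE.

**Algorithm** SPAN$(J,k,v,\gamma)$, for a nonroot block $J$

- If $J$ is a leaf, return $\mathrm{Id}$.
- Set $D:=\mathrm{diag}(w_J^{1/2-k})$. Start with the empty list and $\tau:=\gamma/(4\cdot3^kW^k)$.
- Repeat:
  - Compute a frame $V$ and its residual $R$.
  - Set $f:=\mathrm{SEARCH}(J,k,DRv,\gamma/3^k)$.
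  - If $f$ is NONE, return $V$. Otherwise append $Df$ to the list.

---

The next subroutine builds a reference measure. It adds mass wherever the part of $\psi$ found so far is large.

---

**Algorithm** COVER$(I)$, for a block of depth $j$ with $1\le j<d$

- Set $k:=2^j$. Start with the empty list and $\tau:=1/(4W^k)$.
- Repeat:
  - Compute a frame $V$ and its residual $R$.
  - Find $\hat\Gamma\succeq\Gamma(\psi,V)$ with $\operatorname{tr}\hat\Gamma\le2$.
  - Let $g$ be the diagonal of $V\hat\Gamma V^T$. Set $w:=\min\{1+g/\nu_I,\,W\}$ and $D:=\mathrm{diag}(w^{1/2-k})$.
  - Set $f:=\mathrm{SEARCH}(I,k,DR\psi,1)$.
  - If $f$ is NONE, set $w_I:=w$ and stop. Otherwise append $Df$ to the list.

---

Here $\operatorname{tr}\Gamma(\psi,V)=\|V^T\psi\|^2\le1$. So if $V$ has $m\ge1$ columns, we obtain $\hat\Gamma$ by estimating $\Gamma(\psi,V)$ within $1/(2m)$ in operator norm and adding $\mathrm{Id}/(2m)$. For the empty list, $g=0$.

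2.3. *The full algorithm.* At the root there are no outside positions, and we can fit the amplitudes themselves.

---

**Algorithm** LEARN

- Run COVER on all blocks of depths $d-1,\dots,1$, in that order. Let $\nu$ be $\nu_I$ for the root $I$.
- Start with the empty list and $\tau:=\theta^2/(4W)$. Repeat:
  - Compute a frame $V$ and its residual $R$.
  - Estimate $V^T\psi$ by a vector $c$, within $\theta^2/W$. Set $\phi:=Vc$.
  - Obtain $u$ by clipping $\phi$ entrywise to $[\theta\sqrt\nu,\ \sqrt{W\nu}/\theta]$. Set $D:=\mathrm{diag}(\theta\sqrt\nu/u)$.
  - Set $f:=\mathrm{SEARCH}(\text{root},1,DR\psi,\theta^2)$. If $f$ is not NONE, append $Df$ and begin the next round.
  - Estimate $\langle u,R\psi\rangle$ within $\theta$. If the estimate has absolute value at least $2\theta$, append $u/3$. Otherwise output $u$.

---

Note that $\|\phi\|\le2$ and $u\le|\phi|+\theta\sqrt\nu$, so $\|u\|\le3$. All the matrices $D$ above are contractions.

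## 3. Analysis.

The analysis is summarized in two propositions.

PROPOSITION 1. *If all estimates have the stated accuracy, then every list has length at most $8/\tau^2$, and* LEARN *outputs $u$ with $\|u-\psi\|\le3\sqrt\xi+\varepsilon$.*

PROPOSITION 2. LEARN *can be implemented in time* (1) *so that all estimates have the stated accuracy with probability at least $1-\delta$. The function $u$ can be evaluated, and $\hat P$ can be sampled, classically within the same bound.*

PROOF OF THEOREMS 1 AND 2. The two propositions give Theorem 2. Theorem 1 is the case $\xi=0$. □

In Sections 3.1 and 3.2 we assume that all estimates are accurate. A *subconvex combination* is a linear combination whose coefficients are nonnegative and sum to at most 1.

3.1. *Finding correlations.*

*Structure of the tests.* The following lemma contains all that we use about the model.

LEMMA 1 (Decomposition).

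(a) *For a nonleaf block $I$, each $Q_{I,s}$ is a subconvex combination of products $\bigotimes_JQ_{J,s_J}$ over its children. The same holds for $Q$ at the root.*

(b) *For every nonroot block $I$ and common $s$, there is a probability measure $O$ on the configurations outside $I$ such that $P(z,z')\ge(\eta/2)\,Q_{I,s}(z)\,O(z')$.*

(c) *We have $Q\le P$ and $\sum_z(P(z)-Q(z))\le\xi+\theta$.*

PROOF. Condition on the labels of all children of $I$. By the Markov property, the hidden states and outputs in different children are then independent, and their law in a child $J$ depends only on the label of $J$. Summing over the common values of these labels gives (a).

For (b), let $O$ be the conditional law of the outputs outside $I$, given that $I$ has label $s$. Use the Markov property and $P\ge P_0/2$.

For (c), we have $Q\le(1-\xi)P_0\le P$. There are at most $nd$ nonroot blocks, and each has an uncommon label with probability at most $r^2\eta$. So $Q$ has mass at least $(1-\xi)(1-\theta)$. □

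LEMMA 2 (Norms of tests). *Let $I$ be a ready block of depth $j<d$, and let $k\le2^j$. Every test of order $k$ on a child of $I$ has norm at most $C^{k-1/2}$. For common $s_1,\dots,s_k$, the vector*
$$Q_{I,s_1}\cdots Q_{I,s_k}\,\nu_I^{1/2-k}\tag{5}$$
*is a subconvex combination of product tests of order $k$, and its norm is at most $W^{k-1/2}$. At the root, the same holds for $Q/\sqrt\nu$, with $k=1$.*

PROOF. For a test on a child $J$, the arithmetic–geometric mean inequality bounds the squared norm by
$$\frac1k\sum_{i=1}^k\sum_zQ_{J,s_i}^{2k}\,\mu_J^{1-2k}\le C^{2k-1}.$$
The last step is (3), which applies because $2k-1\le2^{j+1}-1/2$. A product test therefore has norm at most $W^{k-1/2}$. Now expand each factor of (5) by Lemma 1(a). □

*Termination.* The multiplier $D$ may change from round to round. This does not affect the energy argument.

LEMMA 3 (Length of a list). *Let $\|v\|\le1$. Suppose that each vector $f$ appended to a list satisfies $\|f\|\le1$ and $\|(Rv)[f]\|\ge\tau$, where $R$ is the residual just before $f$ is appended. Then the list has length at most $8/\tau^2$.*

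PROOF. Let $R_*=\mathrm{Id}-V_*V_*^T=(\mathrm{Id}+FF^T)^{-1}$. Since $\|R-R_*\|\le\tau/2$, we have $\|(R_*v)[f]\|\ge\tau/2$. Appending $f$ replaces $R_*$ by
$$R_*-\frac{R_*ff^TR_*}{1+f^TR_*f}.$$
Hence $\langle v,R_*v\rangle$ decreases by at least $\|(R_*v)[f]\|^2/2\ge\tau^2/8$. This quantity always lies in $[0,1]$. □

*Subroutines.* The correlation guaranteed in the next lemma does not depend on the lengths of the children's lists. This keeps the lists from being raised to the power $B$ at each level.

LEMMA 4 (SEARCH and SPAN). *Let $I$ be a ready block of depth $j$. Let $k\le2^j$, $\|v\|\le1$ and $0<\gamma\le1$.*

(a) *Suppose that $I$ is not a leaf. If* SEARCH$(I,k,v,\gamma)$ *returns a vector $f$, then $\|f\|\le1$ and $\|v[f]\|\ge\gamma/(4W^k)$. If it returns* NONE*, then $\|v[\beta]\|\le\gamma$ for every product test $\beta$ of order $k$ on $I$.*

(b) *Suppose that $\mu_I$ has been defined. Then* SPAN$(I,k,v,\gamma)$ *returns a contraction $V$ whose residual satisfies $\|(Rv)[\beta]\|\le\gamma$ for every test $\beta$ of order $k$ on $I$.*

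*Both calls terminate, and each list that they create has length at most $8/\tau^2$.*

PROOF. We use induction from the leaves. At a leaf, (b) holds because $R=0$.

We first derive (a) for $I$ from (b) for its children. Put $A=W^k$ and $\Gamma=\Gamma(v,V)$. The matrix $V$ is a contraction. If $f=Vc$ is returned, then $\|f\|\le1$ and
$$\|v[f]\|^2=c^T\Gamma c\ge\frac{3\gamma^2}{32A^2}\ge\Big(\frac\gamma{4A}\Big)^2.$$
Suppose that NONE is returned, so that $\|\Gamma\|\le5\gamma^2/(32A^2)\le(\gamma/(2A))^2$. Let $\beta=\bigotimes_J\beta_J$ be a product test. By Lemma 2,
$$\|v[VV^T\beta]\|\le\|\Gamma\|^{1/2}\,\|V^T\beta\|\le\gamma/2.$$
Order the children, and let $R_J$ be the residual of $V_J$. Then
$$\beta-VV^T\beta=\sum_J\Big(\bigotimes_{K<J}V_KV_K^T\beta_K\Big)\otimes R_J\beta_J\otimes\Big(\bigotimes_{K>J}\beta_K\Big).$$
In each term, the product of the norms of the factors other than $R_J\beta_J$ is at most $A$. Also, by (b),
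$$\|v[R_J\beta_J]\|=\|(R_Jv)[\beta_J]\|\le\gamma/(2BA).$$
So (4) gives $\|v[\beta-VV^T\beta]\|\le\gamma/2$, which proves (a).

We next derive (b) for $I$ from (a) for $I$. Since $(DRv)[f]=(Rv)[Df]$, every appended vector satisfies the hypothesis of Lemma 3. The loop therefore stops. By (2), a test on $I$ has the form $\beta=3^{k-1/2}D\beta'$ with $\beta'$ as in (5). The last call to SEARCH returned NONE, so Lemma 2 and the triangle inequality give
$$\|(Rv)[\beta]\|=3^{k-1/2}\,\|(DRv)[\beta']\|\le\gamma.\qquad\square$$

3.2. *From correlations to approximation.*

*Reference measures.* The next lemma is the main step. A block may be entangled with the other positions, so we have no quantum sample of its marginal. We rely instead on the nonnegativity of the amplitudes and of the tests.

LEMMA 5 (Covering). *If $I$ is ready, then* COVER$(I)$ *stops with a list of length at most $8/\tau^2$. The measure $\mu_I$ has mass at most 1, and $I$ is covered.*

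PROOF. The bound on the list follows from Lemmas 3 and 4(a). Consider the last round, and write $\nu$ for $\nu_I$ in this proof. We have
$$\sum_zg(z)\le\operatorname{tr}\hat\Gamma\le2,\qquad\|(VV^T\psi)(z,\cdot)\|^2\le g(z).\tag{6}$$
The second inequality holds because its left side is the $z$th diagonal entry of $V\,\Gamma(\psi,V)\,V^T$. Let $\lambda=w\nu=3\mu_I$. Since $\lambda\le\nu+g$, the mass of $\mu_I$ is at most 1.

Fix a common $s$, and define
$$\beta=Q_{I,s}^k\,\lambda^{1/2-k},\qquad X=\sum_zQ_{I,s}\Big(\frac{Q_{I,s}}\lambda\Big)^{k-1/2}.$$
We bound $\|\psi[\beta]\|$ from both sides. By Lemma 1(b),
$$\psi[\beta](z')\ge\sqrt{\eta O(z')/2}\ \sum_z\beta(z)\sqrt{Q_{I,s}(z)}=\sqrt{\eta O(z')/2}\ X.$$
Therefore
$$\|\psi[\beta]\|\ge\sqrt{\eta/2}\ X.\tag{7}$$

For the upper bound, write $\psi=R\psi+VV^T\psi$. We have $\beta=D\beta'$ with $\beta'=Q_{I,s}^k\nu^{1/2-k}$. Since SEARCH returned NONE, Lemmas 2 and 4(a) give $\|(R\psi)[\beta]\|\le1$. By (6),
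$$\|(VV^T\psi)[\beta]\|\le\sum_z\beta(z)\sqrt{g(z)}.$$

We split this sum according to the value of $w$. The restriction of $\beta$ to $\{w=W\}$ has norm at most $W^{1/2-k}\|\beta'\|\le1$. By the Cauchy–Schwarz inequality, this set contributes at most $\sqrt2$. On its complement $g\le\lambda$, so by Hölder's inequality the complement contributes at most
$$\sum_zQ_{I,s}\Big(\frac{Q_{I,s}}\lambda\Big)^{k-1}\le X^{1-1/(2k-1)}.$$
Together with (7), this gives
$$\sqrt{\eta/2}\ X\le X^{1-1/(2k-1)}+1+\sqrt2.$$
If $X\ge1$, the right side is at most $4X^{1-1/(2k-1)}$, and hence $X\le(32/\eta)^{k-1/2}$. This bound also holds if $X<1$. Since $\mu_I=\lambda/3$ and $C\ge96/\eta$, we obtain (3) with $p=k-1/2$. □

*Precision at the root.* By induction, all nonroot blocks are covered when LEARN enters its loop. In particular, Lemma 2 gives
$$\sum_zQ(z)^2/\nu(z)\le W.\tag{8}$$

LEMMA 6 (Precision). *The loop of* LEARN *stops with a list of length at most $8/\tau^2$, and $\|u-\psi\|\le3\sqrt\xi+\varepsilon$.*

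PROOF. An appended vector $Df$ has inner product at least $\tau$ in absolute value with $R\psi$, by Lemma 4(a). For an appended vector $u/3$, the corresponding bound is $\theta/3\ge\tau$. So Lemma 3 applies.

In the last round, $Q/u=\theta^{-1}D(Q/\sqrt\nu)$. Lemmas 2 and 4(a) and the stopping rule give
$$|\langle Q/u,R\psi\rangle|\le\theta,\qquad|\langle u,R\psi\rangle|\le3\theta.$$
The vector $\psi-\phi$ is within $\theta^2/W$ of $R\psi$. Also, $\|Q/u\|\le\sqrt W/\theta$ and $\|u\|\le3$. Hence
$$\langle Q/u-u,\ \psi-\phi\rangle\le6\theta.\tag{9}$$

Put $q=\sqrt Q$, and write $\psi-\phi=(q-u)+(\psi-q)+(u-\phi)$. We bound the contribution of each term to (9) from below.

For the first term, pointwise,
$$(Q/u-u)(q-u)=(q-u)^2\,\frac{q+u}u\ge(q-u)^2.$$

For the second, $\psi-q\ge0$ and $(\psi-q)^2\le P-Q$. Since $Q/u-u\ge-2|q-u|$,
$$(Q/u-u)(\psi-q)\ge-\tfrac12(q-u)^2-2(P-Q).$$

For the third, $u>\phi$ only where $u=\theta\sqrt\nu$, and $u<\phi$ only where $u=\sqrt{W\nu}/\theta$. Thus
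$$(Q/u-u)(u-\phi)\ge-\theta\Big(\sqrt\nu+\frac Q{\sqrt{W\nu}}\Big)|u-\phi|.$$
The vector in parentheses has norm at most 2, by (8). Moreover $|u-\phi|\le|\phi|+\theta\sqrt\nu$, so $\|u-\phi\|\le3$. The third term therefore contributes at least $-6\theta$.

Summing and using Lemma 1(c), we get
$$\tfrac12\|q-u\|^2\le6\theta+2(\xi+\theta)+6\theta=14\theta+2\xi.$$
Finally,
$$\|u-\psi\|\le\sqrt{28\theta+4\xi}+\sqrt{\theta+\xi}\le7\sqrt\theta+3\sqrt\xi=\varepsilon+3\sqrt\xi.\qquad\square$$

Lemmas 4, 5 and 6 prove Proposition 1.

3.3. *Implementation.* We now prove Proposition 2. The vectors in the algorithm have exponentially many entries, and they are represented by circuits.

Let $N=nr|\Sigma|/\varepsilon$. Call a quantity *moderate* if it is at most $N^{2^{O(d)}}$, with an absolute implied constant. A product of $2^{O(d)}$ quantities sharing a moderate bound is moderate. We use this closure property a fixed number of times.

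*Number of calls.* The numbers $C$, $W$ and $W^k$ are moderate, since $k\le2^d$. The parameter $\gamma$ starts at 1 or $\theta^2$, and it is divided by $2B\,3^kW^k$ at each of at most $d$ levels of recursion. Hence $1/\gamma$ and $1/\tau$ are moderate in every call.

We abort if a list grows beyond $8/\tau^2$. By Proposition 1, this requires an inaccurate estimate. Thus all lists have length at most a moderate number $m$. A matrix $\bigotimes_JV_J$ has at most $\max\{m,|\Sigma|\}^B$ columns. The total number of calls is $O\big(nd\,(B(m+1))^{d+1}\big)$. Both numbers are moderate.

*Classical evaluation.* Call a vector *constructed* if it is a list member, a column of a frame, an output of SEARCH, a standard basis vector at a leaf, or one of the vectors $\sqrt{\mu_I}$ and $\sqrt\nu$. Each constructed vector has norm at most 1.

Fix $z\in\Sigma^n$. The value at $z$ of any constructed vector, of any multiplier $D$, and of $u$ is determined by stored coefficients and by values of earlier vectors at restrictions of the same $z$. Computing these values in their order of construction takes a moderate number of operations.

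Every denominator is bounded below by an inverse moderate quantity times $(3^d|\Sigma|)^{-n}$. A moderate number of bits therefore makes rounding errors negligible at all the accuracies used, and we suppress them.

*Classical sampling.* By (2), we can sample the normalization of $\mu_I$ by sampling the normalization of $\nu_I$ and accepting with probability $w_I/W\ge1/W$. At the root, we accept with probability $\theta^2u^2/(W\nu)$, which lies in $[\theta^4/W,1]$. The expected number of evaluations is $O((BW)^dW/\theta^4)$, which is moderate.

*Quantum circuits.* A circuit *encodes* a matrix $X$ with *scale* $\alpha$ if $X/\alpha$ is the block of its unitary selected by ancillas in the zero state. A vector is treated as a matrix with one column. We use the following facts from [10].

- Transposes, products and tensor products of encoded matrices can be encoded, and scales multiply.
- If $X_i$ has scale $\alpha_i$, then $\sum_ic_iX_i$ can be encoded with scale $\sum_i|c_i|\alpha_i$, using each circuit once under control, with overhead polynomial in the number of terms.
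- A diagonal matrix with classically computable entries in $[0,1]$ can be encoded with scale 1.
- If $\|X\|\le1$ and $X$ is encoded with scale $\alpha\ge2$, then $O(\alpha\log(\alpha/\zeta))$ uses of the circuit and its inverse encode, with scale 2, a matrix within $\zeta$ of $X$. This is uniform singular value amplification.

LEMMA 7 (Preparation). *If $1/\zeta$ is moderate, then every constructed vector can be encoded with scale 2 and error $\zeta$ by a circuit of moderate size.*

PROOF. This is immediate at the leaves. On any other block, each constructed vector is a linear combination of terms $E\bigotimes_Jf_J$. Here $E$ is a computable diagonal matrix with entries in $[0,1]$, and the $f_J$ are constructed vectors on the children. The number of terms and the coefficients have a moderate bound $\Lambda$ that is the same for all blocks. For outputs of SEARCH, for the vectors $Df$, and for frames, this follows from their definitions. The vectors $\sqrt{\mu_I}$ and $u/3$ need only one term each, because $w_I\le W$ and $u\le\sqrt{W\nu}/\theta$.

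Assume that the vectors on the children have been encoded with scale 2. The first three facts give an encoding with scale at most $2^B\Lambda^2$, and the fourth restores the scale to 2. Passing from children to parent thus multiplies errors and circuit sizes by at most a fixed power of $2^B\Lambda$, up to a logarithmic factor in the precision. It also adds the moderate cost of computing the matrices $E$. There are $d$ levels, so the required precision and the final size are moderate. □

*Estimates.* Frames require the inner products $f^Tf'$ of constructed vectors. The Gram matrices require
$$\langle v[f],v[f']\rangle=\langle\psi,\ M^T(ff'^T\otimes\mathrm{Id})M\psi\rangle.$$
Here $f$ and $f'$ are constructed vectors or tensor products of at most $B$ of them. Also $v=M\psi$, where $M$ is a product of at most $2d$ multipliers and residuals.

By Lemma 7, all these quantities have the form $\langle\psi,X\psi\rangle$, where $X$ has an encoding of moderate size and moderate scale $\alpha$. A Hadamard test on one copy of $\psi$ returns a sign with mean $\langle\psi,X\psi\rangle/\alpha$, up to the encoding error.

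At the root we also need the signed numbers $\langle f,\psi\rangle$ for constructed $f$. Together with inner products of constructed vectors, these determine $V^T\psi$ and $\langle u,R\psi\rangle$. Let $a=\langle\sqrt\nu,\psi\rangle$. By Hölder's inequality and (8),
$$a\ge\sum_z\sqrt{Q\nu}\ge\frac{(\sum_zQ)^{3/2}}{(\sum_zQ^2/\nu)^{1/2}}\ge\frac1{4\sqrt W}.$$
The Hadamard test estimates both $a^2$ and $a\langle f,\psi\rangle$. We recover $\langle f,\psi\rangle$ from them with a moderate loss of accuracy.

Altogether, the algorithm needs a moderate number of scalar estimates, each to inverse moderate accuracy. We use fresh copies for each estimate. By Hoeffding's inequality and a union bound, a moderate multiple of $\log(1/\delta)$ repetitions makes all of them accurate with probability at least $1-\delta$. Since $2^{O(d)}=2^{O(\sqrt{\log n})}$, this proves Proposition 2. □

## 4. Concluding remarks.

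Several questions remain.

- Can arbitrary HMMs be learned from quantum samples in polynomial or quasi-polynomial time? The loss in our argument is the halving of the exponent in (3) at each level. It arises because Lemma 4 measures tests in Euclidean norm.
- Our hypothesis is a classical circuit of moderate size. Can one output an HMM, or a circuit of polynomial size, in the same time?
- Corollary 1 needs the tree decomposition as an input. We do not know whether the bound holds for phylogenies of unknown topology.

## APPENDIX: GRAPHICAL MODELS AND SPREAD-OUT DISTRIBUTIONS

PROOF OF COROLLARY 1. By splitting recursively at a centroid bag, the given decomposition can be converted in polynomial time into a path decomposition of width $O(w\log n)$ with $O(n)$ bags [17]. Assign each observed variable to one bag that contains it. Repeat bags so that each receives at most one variable.

Each bag separates the variables in earlier bags from those in later bags. Hence the configurations of the successive bags form a Markov chain with $r^{O(w\log n)}$ states. Let a bag emit the value of its assigned variable, or a fixed symbol if it has none. This defines an HMM of length $O(n)$. Its quantum sample is obtained from the given one by permuting registers and adding registers in a fixed state. Apply Theorem 1, and absorb the factor $\log n$ in the exponent into $2^{O(\sqrt{\log n})}$. □

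For Theorem 3 we use the following result, which is Theorem 1.5 of [2].

THEOREM 4. *Given copies of a state $\rho$ on $n$ sites of dimension $|\Sigma|$, one can find in time $\mathrm{poly}(n,|\Sigma|,r,1/\zeta)$ a matrix product state of polynomial bond dimension with the following property. With probability at least $0.99$, its fidelity with $\rho$ is at least $\mathrm{OPT}_r-\zeta$, where $\mathrm{OPT}_r$ is the largest fidelity with $\rho$ of a matrix product state of bond dimension $r$.*

PROOF OF THEOREM 3. Run only the loop of LEARN, with $\nu$ uniform and with the given $W$. In the analysis take $Q=P$ and $\xi=0$, so that (8) is our hypothesis. The proof of Lemma 6 uses SEARCH only through the following guarantee for $v=DR\psi$. Either it returns $f$ with $\|f\|\le1$ and $|\langle v,f\rangle|\ge\theta^2/(4W)$, or it returns NONE and $|\langle v,P/\sqrt\nu\rangle|\le\theta^2$. We implement this guarantee directly.

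Let $a=\theta^2/\sqrt W$, and suppose that $|\langle v,P/\sqrt\nu\rangle|>\theta^2$. By the rank assumption, the normalization of $P/\sqrt\nu$ is a matrix product state of bond dimension at most $r$. Its inner product with $v$ exceeds $a$ in absolute value. In particular $\|v\|>a$, so applying the encoding of $DR$ to $\psi$ yields a copy of $v/\|v\|$ with inverse polynomial probability.

Theorem 4 with $\zeta=a^2/2$ then finds a state $\chi$ with $|\langle v,\chi\rangle|^2\ge a^2/2$. Either the real part or the imaginary part of $\chi$ is a vector $f$ with $\|f\|\le1$ and $|\langle v,f\rangle|\ge a/2$.

We repeat this attempt logarithmically many times, with a polynomial limit on the number of copies in each attempt. For each candidate $f$ we estimate $|\langle v,f\rangle|$ within $a/8$. We return a candidate whose estimate is at least $3a/8$, and NONE if there is no such candidate. A returned vector satisfies $|\langle v,f\rangle|\ge a/4\ge\theta^2/(4W)$, as required.

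Explicit matrix product states can be evaluated and prepared in polynomial time. The list has polynomial length by Lemma 3, and there is no recursion. Every cost in Section 3.3 is therefore polynomial. □

## REFERENCES

[1] AHARONOV, D. and TA-SHMA, A. (2003). Adiabatic quantum state generation and statistical zero knowledge. In *Proc. 35th STOC*.

[2] BAKSHI, A., BOSTANCI, J., KRETSCHMER, W., LANDAU, Z., LI, J., LIU, A., O'DONNELL, R. and TANG, E. (2024). Learning the closest product state. arXiv:2411.04283.

[3] BLUM, A., KALAI, A. and WASSERMAN, H. (2003). Noise-tolerant learning, the parity problem, and the statistical query model. *J. ACM* **50** 506–519.

[4] BSHOUTY, N. H. and JACKSON, J. C. (1999). Learning DNF over the uniform distribution using a quantum example oracle. *SIAM J. Comput.* **28** 1136–1153.

[5] CARO, M. C., MCHUGH, N. and STRELCHUK, S. (2026). Parameterised graph theory for tensor networks: Entanglement rerouting, structural simplification, and agnostic tomography. arXiv:2609.04165.

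[6] CEDILLO VAYSON DE PRADENNE, C. and COTLER, J. (2026). Proper agnostic learning of matrix product states and tree tensor networks. arXiv:2609.30148.

[7] CRAMER, M., PLENIO, M. B., FLAMMIA, S. T., SOMMA, R., GROSS, D., BARTLETT, S. D., LANDON-CARDINAL, O., POULIN, D. and LIU, Y.-K. (2010). Efficient quantum state tomography. *Nature Communications* **1** 149.

[8] CROSS, A. W., SMITH, G. and SMOLIN, J. A. (2015). Quantum learning robust against noise. *Phys. Rev. A* **92** 012327.

[9] FRIEZE, A. and KANNAN, R. (1999). Quick approximation to matrices and applications. *Combinatorica* **19** 175–220.

[10] GILYÉN, A., SU, Y., LOW, G. H. and WIEBE, N. (2019). Quantum singular value transformation and beyond: Exponential improvements for quantum matrix arithmetics. In *Proc. 51st STOC*. Full version: arXiv:1806.01838.

[11] GRASEDYCK, L. (2010). Hierarchical singular value decomposition of tensors. *SIAM J. Matrix Anal. Appl.* **31** 2029–2054.

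[12] HÉBERT-JOHNSON, Ú., KIM, M. P., REINGOLD, O. and ROTHBLUM, G. N. (2018). Multicalibration: Calibration for the (computationally-identifiable) masses. In *Proc. 35th ICML*.

[13] HSU, D., KAKADE, S. M. and ZHANG, T. (2012). A spectral algorithm for learning hidden Markov models. *J. Comput. System Sci.* **78** 1460–1480.

[14] KAKADE, S. M., KALAI, A., KANADE, V. and SHAMIR, O. (2011). Efficient learning of generalized linear and single index models with isotonic regression. In *Advances in Neural Information Processing Systems* **24**.

[15] KAKADE, S. M., KRISHNAMURTHY, A., MAHAJAN, G. and ZHANG, C. (2023). Learning hidden Markov models using conditional samples. In *Proc. 36th COLT*.

[16] KEARNS, M., MANSOUR, Y., RON, D., RUBINFELD, R., SCHAPIRE, R. E. and SELLIE, L. (1994). On the learnability of discrete distributions. In *Proc. 26th STOC*.

[17] KORACH, E. and SOLEL, N. (1993). Tree-width, path-width, and cutwidth. *Discrete Appl. Math.* **43** 97–101.

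[18] LIPTON, R. J. and TARJAN, R. E. (1979). A separator theorem for planar graphs. *SIAM J. Appl. Math.* **36** 177–189.

[19] LIU, A. and MOITRA, A. (2024). Model stealing for any low-rank language model. arXiv:2411.07536.

[20] MOSSEL, E. and ROCH, S. (2006). Learning nonsingular phylogenies and hidden Markov models. *Ann. Appl. Probab.* **16** 583–614.

[21] SWEKE, R., SEIFERT, J.-P., HANGLEITER, D. and EISERT, J. (2021). On the quantum versus classical learnability of discrete distributions. *Quantum* **5** 417.

[22] TREVISAN, L., TULSIANI, M. and VADHAN, S. (2009). Regularity, boosting, and efficiently simulating every high-entropy distribution. In *Proc. 24th IEEE Conference on Computational Complexity*.
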